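\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}
\usepackage{mdframed}

\newcommand{\qqed}{\hfill$\square$}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\bbF}{\mathbb{F}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\pack}{\mathrm{pack}}

\begin{document}
\title{Robust Fitting in Low Dimension:\\Do Few Outliers or Approximation Help?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Robust Fitting in Low Dimension}
\institute{}
\maketitle

\begin{abstract}
Consensus maximisation asks for a linear model in $\bbR^d$ that agrees with as many of $N$ measurements as possible. Chin, Cai and Neumann proved that the problem is W[1]-hard in $d$, and that it is APX-hard when $d$ is unrestricted. Their results leave room for much faster algorithms when there are few outliers, and for good approximations when $d$ is small. We give lower bounds in both settings from the same assumption, FPT$\ne$W[1]. First, with $o$ outliers, the exponent in the known running time $(o+1)^d\,\poly(N,d)$ cannot be made sublinear in $d$, even at the price of an arbitrary factor $f(d)$. Second, no algorithm running in time $2^{\poly(d)}\poly(N)$ approximates the maximum consensus within any constant factor, or even within any fixed power of $d\log N$. This holds when $d\le(\log N)^{\delta}$, for any $\delta>0$, and the inliers are free of noise.
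\end{abstract}

\section{Introduction}

Geometric models in computer vision are estimated from data in which many measurements are wrong. The usual remedy, popularised by RANSAC~\cite{fb81}, is to look for the model supported by the largest number of measurements. For linear models this is the following problem.

\begin{problem}[MAXCON]
The input is a list $\cD=\{(\ba_i,b_i)\}_{i=1}^N$ with $\ba_i\in\mathbb{Q}^d$, $b_i\in\mathbb{Q}$, and a rational threshold $\epsilon>0$. Maximise over $\bx\in\bbR^d$ the \emph{consensus}
\begin{align}
\Psi_\epsilon(\bx\mid\cD)=\left|\left\{\,i : |\ba_i^T\bx-b_i|\le\epsilon\,\right\}\right|.
\end{align}
\end{problem}

The measurements counted by $\Psi_\epsilon$ are the \emph{inliers} of $\bx$, and the others are its \emph{outliers}. Repeated measurements count separately. An algorithm has \emph{ratio} $\rho$ if the consensus of its output is always at least $1/\rho$ times the maximum.

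Chin, Cai and Neumann~\cite{ccn18} showed that MAXCON is NP-hard, W[1]-hard in $d$, and APX-hard. They also gave exact algorithms with running times $N^{d+2}\poly(d)$, $(d+1)^o\poly(N,d)$ and $(o+1)^d\poly(N,d)$, where $o$ is the number of outliers. Their W[1]-hardness proof concerns exact solutions: it separates two consensus values that differ by one. Their APX-hardness proof uses one dimension for each variable of a Boolean formula. In applications, however, $d$ is tiny in comparison with $N$, and a nearly optimal model would do. Can the problem be approximated well in that setting? If an exact solution is needed, can the dependence on $o$ be improved substantially?

\subsection{Results and their implications}\label{sec:results}

Throughout, $f$ denotes a computable function, and $\gamma$ denotes a computable, nondecreasing, unbounded function with positive integer values. Logarithms are binary. The first two results assume only FPT$\ne$W[1]~\cite{df99}.

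\begin{mdframed}
MAXCON cannot be solved in time $f(d)\,(o+1)^{d/\gamma(d)}\,\poly(N,d)$, nor in time $f(o)\,(d+1)^{o/\gamma(o)}\,\poly(N,d)$ (Theorem~\ref{thm:exact}).
\end{mdframed}
\begin{itemize}[parsep=0em,topsep=2pt]
\item[$\implies$] The first bound strictly strengthens the exclusion of time $f(d)\poly(N)$ in~\cite{ccn18}. Both outlier-sensitive algorithms of~\cite{ccn18} are optimal up to a constant factor in the exponent.
\end{itemize}

\begin{mdframed}
For all $c,\delta>0$, no polynomial time algorithm for MAXCON has ratio $(\log N)^c$, even when $d\le(\log N)^\delta$ (Theorem~\ref{thm:approx}).
\end{mdframed}
\begin{itemize}[parsep=0em,topsep=2pt]
\item[$\implies$] No algorithm running in time $2^{\poly(d)}\poly(N)$ achieves a constant ratio, or any ratio polynomial in $d\log N$.
\end{itemize}

The third result assumes instead the Satisfiability Hypothesis (SH) of Stearns and Hunt~\cite{sh90,mit26}, which is stated in Section~\ref{sec:sh}.

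\begin{mdframed}
For all $c\ge1$ and $0<\eta<1$, ratio $(d\log N)^c$ cannot be achieved in time $2^{d^c}N^{\cO(d^{1-\eta})}$ (Theorem~\ref{thm:sh}).
\end{mdframed}
\begin{itemize}[parsep=0em,topsep=2pt]
\item[$\implies$] Even such a coarse approximation needs nearly the exponent of exhaustive search.
\end{itemize}

All reductions are deterministic. They produce numbers of bit length $\poly(N,d)$, so the running times above may also depend polynomially on the bit length of the input.

\subsection{What was known before?}

For systems of linear equations, W[1]-hardness in the dimension goes back to Giannopoulos et al.~\cite{gkrw09}. Strong inapproximability was proved by Amaldi and Kann~\cite{ak95}, by Feige and Reichman~\cite{fr06}, who reach ratio $N^{1-\eta}$, and by Guruswami and Raghavendra~\cite{gr09}. These three results use dimension $N^{\Omega(1)}$, so they do not exclude time $2^{\poly(d)}\poly(N)$. Munteanu et al.~\cite{mop26} give lower bounds for the related problem of linear classification, from conjectures on affine degeneracy and $k$-SUM.

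Bounds of the form $N^{\Omega(d)}$ have traditionally been derived from the Exponential Time Hypothesis (ETH). So has the Parameterized Inapproximability Hypothesis~\cite{glrsw24}, the standard starting point for hardness of approximation with a small parameter. Refutations of ETH were announced in 2026; see~\cite{mit26,kundu26}. None of our results uses ETH. We know of no earlier proof from FPT$\ne$W[1] that a constant ratio is out of reach for MAXCON in dimension below $\log N$.

\subsection{Which ideas are borrowed?}

Section~\ref{sec:exact} splits each vertex of a graph into digits. This is the method of Chen et al.~\cite{chkx06}, and parts (b) and (c) of Theorem~\ref{thm:exact} parallel their bounds for Hitting Set. Molter~\cite{molter26} and Kundu et al.~\cite{kundu26} have recently derived other running time bounds from FPT$\ne$W[1]. Part (a) also needs a two-dimensional gadget that trades dimensions for outliers.

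Section~\ref{sec:approx} uses standard tools from probabilistically checkable proofs: low-degree extensions~\cite{bfls91}, batching of queries along a curve~\cite{almss98}, and division by a vanishing polynomial~\cite{bs08}. Short auxiliary proofs were used to create gaps in fine-grained and parametrised complexity in~\cite{arw17,klm19}, and tests acting on whole vectors appear in~\cite{lin21,glrsw24}. Packing a vector into one integer is classical; see~\cite{alw14}. Lemma~\ref{lem:merge} merges equations as in~\cite{abss97,fr06}. Our contribution is to arrange the entire proof in very few \emph{real} unknowns, in a way that remains sound when these unknowns take arbitrary values.

\subsection{What is not proved?}

Theorem~\ref{thm:exact} allows every computable $f(d)$. Theorem~\ref{thm:approx} allows only $f(d)\le2^{\poly(d)}$, so it does not show that constant-factor approximation is W[1]-hard. Its ratio is also smaller than the ratio known for unrestricted dimension.

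\section{Parametrised complexity}\label{sec:exact}

We use the decision problem in which the number of outliers is prescribed.

\begin{problem}[MAXCON-O]
Given $\cD$, $\epsilon$ and an integer $o$ with $0\le o\le N$, is there an $\bx\in\bbR^d$ with at most $o$ outliers?
\end{problem}

\subsection{An upper bound in the number of outliers and dimension}

The following bound is a routine application of random sampling~\cite{cs89,matousek95}. We include it because it identifies the quantity that the lower bound will match.

\begin{proposition}\label{prop:upper}
MAXCON-O has a randomised algorithm with one-sided error and running time $\binom{o+d}{d}\poly(N,d)$.
\end{proposition}
\begin{proof}
For $o=0$ the problem is a linear program, so let $o\ge1$. Keep each measurement independently with probability $\pi=d/(d+o)$. If some point has all kept measurements as inliers, compute the one of least norm by convex quadratic programming, and count its outliers.

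Suppose that a set $I$ of at least $N-o$ measurements has a common solution, and let $\bx^*$ be the solution of least norm. By the optimality conditions and Carath\'eodory's theorem, $\bx^*$ is also the least-norm solution of some $B\subseteq I$ with $|B|\le d$. The trial finds $\bx^*$ whenever the sample contains $B$ and is contained in $I$. This has probability at least $\pi^d(1-\pi)^o$. The binomial distribution with parameters $o+d$ and $\pi$ has its mode at $d$, so $\binom{o+d}{d}\pi^d(1-\pi)^o\ge1/(o+d+1)$. Hence $\cO\big((o+d)\binom{o+d}{d}\big)$ trials suffice.\qqed
\end{proof}

\subsection{A matching lower bound}

The source problem is W[1]-complete with parameter $k$~\cite{df99}.

\begin{problem}[k-CLIQUE]
Given a simple graph $G$ on $n$ vertices and an integer $k$ with $2\le k\le n$, decide whether $G$ has $k$ pairwise adjacent vertices.
\end{problem}

We reduce it to MAXCON-O for \emph{every} pair $(d,o)$ that satisfies
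\begin{align}\label{eq:room}
\min(d,o)\ge2k \qquad\text{and}\qquad \binom{o+d}{d}\ge n^{16k}.
\end{align}

\subsubsection{Building the selectors}

An \emph{interval constraint} requires an affine function of the unknowns to lie in a given interval of positive length. A \emph{selector} with $q\ge2$ labels and cost $\omega$ acts on a block $\bz$ of unknowns. It has interval constraints of two kinds, \emph{soft} and \emph{hard}, together with affine functions $D_1,\dots,D_q$ and points $\bz_1,\dots,\bz_q$. We require two properties.
\begin{enumerate}[label=(S\arabic*),leftmargin=3em]
\item Each $\bz_j$ satisfies the hard constraints and violates exactly $\omega$ soft ones. Moreover $D_j(\bz_j)=0$, and $1\le D_j(\bz_i)\le q^2$ for $i\ne j$.
\item Every $\bz$ that satisfies the hard constraints violates at least $\omega$ soft ones. If it violates exactly $\omega$, then $D_j(\bz)\le0$ for some $j$.
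\end{enumerate}

\begin{lemma}\label{lem:selector}
There is a selector of dimension $2$ and cost $q-1$, and a selector of dimension $q$ and cost $1$. Each has $\cO(q^2)$ constraints.
\end{lemma}
\begin{proof}
For the first, write $\bz=(z',z'')$, and let $D_j(\bz)=z''-2jz'+j^2$ and $\bz_j=(j,j^2)$. The soft constraints are $-1\le D_j\le0$ for each $j$. The hard constraints are $1\le D_i+D_j\le2q^2$ for $i<j$. Since $D_j(\bz_i)=(i-j)^2$, (S1) holds. The hard constraints allow at most one $D_j$ to be nonpositive, which gives (S2).

For the second, let $\bz_j$ be the $j$-th unit vector, and let $D_j$ be the sum of all coordinates except the $j$-th. There is one soft constraint per coordinate, requiring it to lie in $[-1,0]$. The single hard constraint requires the sum of all coordinates to lie in $[1,2]$. Then (S1) is immediate. The hard constraint forces some coordinate to be positive, say the $j$-th. If no other soft constraint is violated, then $D_j\le0$.\qqed
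\end{proof}

\subsubsection{Generating the measurements}

Let $\mu=\min(d,o)$ and $\nu=\max(d,o)$, and put
\begin{align}
g_0=\lfloor\mu/(2k)\rfloor\ge1,\qquad q=\lfloor\nu/(kg_0)\rfloor .
\end{align}
Then $q\ge\lfloor2\nu/\mu\rfloor\ge\max(2,\nu/\mu)$ and $\mu\le4kg_0$. By~\eqref{eq:room},
\begin{align}
n^{16k}\le\binom{\mu+\nu}{\mu}\le(2e\nu/\mu)^{\mu}\le q^{4\mu}\le q^{16kg_0}.
\end{align}
The least $g$ with $q^g\ge n$ therefore satisfies $g\le g_0$ and $q^g<qn$. After adding isolated vertices, we identify the vertices of $G$ with the strings in $\{1,\dots,q\}^g$.

Create $kg$ selectors on disjoint blocks $\bz^{\alpha,s}$, where $1\le\alpha\le k$ and $1\le s\le g$. Use the first type if $o\ge d$, and the second type otherwise. In both cases the blocks have at most $d$ coordinates in total, and the total cost $kg\omega$ is at most $o$. Add unused coordinates to reach dimension $d$.

For all $\alpha<\beta$ and all ordered pairs $(u,v)$ of non-adjacent vertices, including $u=v$, add the hard constraint
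\begin{align}\label{eq:nonedge}
1\le\sum_{s=1}^{g}\Big(D_{u_s}(\bz^{\alpha,s})+D_{v_s}(\bz^{\beta,s})\Big)\le2gq^2 .
\end{align}

\subsubsection{Fixing the inlier threshold}

Take $\epsilon=1$. After translating and scaling, each interval constraint has the form $|\ba^T\bx-b|\le1$, so it is a measurement. The list $\cD$ contains each soft constraint once and each hard constraint $o+1$ times. It also contains $o-kg\omega$ copies of $(\mathbf{0},2)$, which is an outlier for every $\bx$. The construction takes time $\poly(n,k,d,o)$.

\begin{lemma}\label{lem:exact}
Every $\bx$ has at least $o$ outliers. Some $\bx$ has exactly $o$ outliers if and only if $G$ has a $k$-clique.
\end{lemma}
\begin{proof}
Violating a hard constraint produces more than $o$ outliers. If all hard constraints hold, (S2) gives at least $kg\omega+(o-kg\omega)=o$ outliers.

Suppose there are exactly $o$. Then all hard constraints hold, and each selector has exactly $\omega$ violations. By (S2), we can choose labels $u^\alpha_s$ with $D_{u^\alpha_s}(\bz^{\alpha,s})\le0$. These labels spell vertices $u^1,\dots,u^k$. If $u^\alpha$ and $u^\beta$ were non-adjacent for some $\alpha<\beta$, the corresponding sum in~\eqref{eq:nonedge} would be nonpositive. So the vertices form a clique.

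Conversely, given a clique $u^1,\dots,u^k$, set $\bz^{\alpha,s}=\bz_{u^\alpha_s}$. By (S1), every term in~\eqref{eq:nonedge} lies in $[0,q^2]$. At least one term is at least $1$, because $(u,v)\ne(u^\alpha,u^\beta)$. All hard constraints therefore hold, and there are exactly $o$ outliers.\qqed
\end{proof}

\subsubsection{Finishing the reduction}

It remains to choose $d$ and $o$.

\begin{theorem}\label{thm:exact}
Unless FPT$=$W[1], MAXCON-O has no algorithm with any of the following running times:
\begin{enumerate}[label=(\alph*),leftmargin=2.5em]
\item $f(d)\,(o+1)^{d/\gamma(d)}\,\poly(N,d)$;
\item $f(o)\,(d+1)^{o/\gamma(o)}\,\poly(N,d)$;
\item $2^{d/\gamma(d)}\,\poly(N,d)$, on instances with $o=d$.
\end{enumerate}
\end{theorem}
\begin{proof}
For (a), let $d$ be the least integer with $d\ge16k$ and $\gamma(d)\ge16k$. It is a computable function of $k$. Put $o=\lceil d\,n^{16k/d}\rceil$, so that $d\le o\le dn$. Since $\binom{o+d}{d}\ge(o/d)^d\ge n^{16k}$, condition~\eqref{eq:room} holds. Also
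\begin{align}
(o+1)^{d/\gamma(d)}\le\big(3d\,n^{16k/d}\big)^{d/\gamma(d)}\le(3d)^d\,n .
\end{align}
By Lemma~\ref{lem:exact}, the assumed algorithm decides k-CLIQUE in FPT time. Part (b) follows by exchanging the roles of $d$ and $o$.

For (c), take $o=d=\lceil16k\log n\rceil\le17k\log n$. Then $\binom{2d}{d}\ge2^d\ge n^{16k}$, so~\eqref{eq:room} holds. If $\gamma(d)\ge17k$, then $2^{d/\gamma(d)}\le n$. Otherwise $d$ is bounded by a computable function of $k$. Either way the running time is FPT.\qqed
\end{proof}

Positive instances have optimum exactly $o$. The theorem thus also applies to optimisation algorithms whose running time is expressed through the optimal number of outliers: stop the algorithm when the bound for $o$ has elapsed, and check its output.

\section{Approximability}\label{sec:approx}

The preceding reduction gives no useful gap, since almost all measurements are inliers whether or not there is a clique. To create a gap, a single missing edge must destroy almost all of the consensus. We work with a source problem slightly more general than k-CLIQUE.

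\begin{problem}[2-CSP]
There are $k$ variables over an alphabet $\Sigma$, and $K$ constraints $(\alpha_i,\beta_i,\cR_i)$ with $\cR_i\subseteq\Sigma^2$. Every variable occurs in some constraint, so $k\le2K$. Are there $\by_1,\dots,\by_k\in\Sigma$ with $(\by_{\alpha_i},\by_{\beta_i})\in\cR_i$ for all $i$?
\end{problem}

\subsection{A gap reduction in sublogarithmic dimension}

Fix an integer $c\ge1$ and a rational $\delta$ with $0<\delta\le1/4$. Constants in $\cO(\cdot)$ depend only on $c$ and $\delta$. Let $\Gamma$ be a 2-CSP instance with $|\Sigma|\le2^\ell$ and $K\le\ell^{1/4}$, where the integer $\ell$ is sufficiently large in terms of $c$ and $\delta$.

We first replace the constraints by polynomial identities, which are tested by evaluation. The polynomials have more than $\ell$ coefficients, so we pack many coefficients into each real unknown. A second test checks that the unknowns are packed correctly. Finally, each accepted outcome of a test becomes a group of measurements.

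\subsubsection{Choosing the parameters}

Put
\begin{align}
\begin{aligned}
h&=\lceil\ell^{\delta/2}\rceil, & L&=\lceil c\log\ell\rceil+1, & w&=\lceil\ell/(L\log h)\rceil,\\
m&=wL, & J&=k+4hK, & d&=JL .
\end{aligned}
\end{align}
Choose a prime $p$ with $2^L\ell^2\le p\le2^{L+1}\ell^2$, and let $T=2p^4$ and $R=2T+1$. We have $m\le\ell/\log h+L=\cO(\ell/\log\ell)$, $\log R=\cO(\log\ell)$ and $J\le5hK$. For large $\ell$ it follows that
\begin{align}\label{eq:params}
2^\ell\le h^m\le R^m=2^{\cO(\ell)},\qquad d\le K\ell^\delta\le\ell^{1/2},\qquad 3mhK\le\ell^2\le2^{-L}p .
\end{align}
In particular $p$ exceeds each of $d$, $h$ and $K$.

\subsubsection{Encoding the constraints by polynomials}

Let $H=\{0,\dots,h-1\}\subseteq\bbF_p$, and identify $\Sigma$ with a subset of $H^m$. Define
\begin{align}
Q(z)=\prod_{a\in H}(z-a),\qquad Z(t)=\prod_{i=1}^K(t-i).
\end{align}
Let $P(t,\mathbf{u},\mathbf{v})$ be the polynomial over $\bbF_p$, of degree less than $K$ in $t$ and less than $h$ in each of the $2m$ other variables, that interpolates the following values. For $1\le i\le K$ and $\mathbf{u},\mathbf{v}\in H^m$,
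\begin{align}
P(i,\mathbf{u},\mathbf{v})=\begin{cases}0&\text{if }(\mathbf{u},\mathbf{v})\in\cR_i,\\1&\text{otherwise.}\end{cases}
\end{align}

A \emph{certificate} is any matrix $Y\in\bbF_p^{J\times m}$. Its first $k$ rows are called $\by_1,\dots,\by_k$. The other $4hK$ rows are the coefficient vectors of three polynomials $A,A',B\in\bbF_p[t]^m$, of degrees less than $hK$, $hK$ and $2hK$ respectively. Let $U,V\in\bbF_p[t]^m$ be the polynomials of degree less than $K$ with
\begin{align}
U(i)=\by_{\alpha_i},\qquad V(i)=\by_{\beta_i}\qquad(1\le i\le K).
\end{align}
Consider the following equations, in which $Q$ is applied to each coordinate:
\begin{align}\label{eq:identities}
\begin{aligned}
Q(U(t))&=Z(t)A(t),\qquad Q(V(t))=Z(t)A'(t),\\
P(t,U(t),V(t))&=Z(t)\sum_{j=1}^m t^{j-1}B_j(t^m).
\end{aligned}
\end{align}

For a fixed $t\in\bbF_p$, the equations involve $Y$ only through the five vectors $U(t)$, $V(t)$, $A(t)$, $A'(t)$ and $B(t^m)$. Each is a linear combination of the rows of $Y$, with coefficients independent of $Y$. The five vectors are therefore the rows of $\Lambda_tY$ for a known matrix $\Lambda_t\in\bbF_p^{5\times J}$. Let $\cW_t\subseteq\bbF_p^{5\times m}$ be the set of values of these rows for which~\eqref{eq:identities} holds at $t$. Membership in $\cW_t$ can be decided in time $2^{\cO(\ell)}$, by evaluating $P$ with Lagrange's formula.

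\begin{lemma}\label{lem:poly}
If $\Gamma$ is satisfiable, some certificate $Y$ has $\Lambda_tY\in\cW_t$ for all $t\in\bbF_p$. Otherwise every certificate has $\Lambda_tY\in\cW_t$ for at most $2^{-L}p$ values of $t$.
\end{lemma}
\begin{proof}
Let $\by_1,\dots,\by_k$ satisfy $\Gamma$. The left-hand sides of~\eqref{eq:identities} vanish at $t=1,\dots,K$, so they are divisible by $Z$. The first two have degree less than $hK$, which yields $A$ and $A'$. The third has degree at most $(K-1)(1+2m(h-1))<2mhK$. Its quotient by $Z$ can be written as $\sum_jt^{j-1}B_j(t^m)$ with $\deg B_j<2hK$, by grouping exponents according to their residues modulo $m$.

Now suppose that $\Gamma$ is unsatisfiable, and let $Y$ be arbitrary. If all $2m+1$ scalar equations in~\eqref{eq:identities} were polynomial identities, substituting $t=i$ would give $\by_{\alpha_i},\by_{\beta_i}\in H^m$ and $P(i,\by_{\alpha_i},\by_{\beta_i})=0$. All constraints would then be satisfied. So the two sides of some equation differ by a nonzero polynomial. Its degree is at most $3mhK$, and by~\eqref{eq:params} it has at most $2^{-L}p$ roots.\qqed
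\end{proof}

\subsubsection{Packing the certificate into real unknowns}

Call a number \emph{$\theta$-small} if it equals $\sum_{r=0}^{w-1}u_rR^r$ for some integers $u_r$ with $|u_r|\le\theta$. For an integer matrix $W$ with $m$ columns, define the matrix $\pack(W)$ with $L$ columns by
\begin{align}
\pack(W)_{i,s}=\sum_{r=0}^{w-1}W_{i,(s-1)w+r+1}\,R^r .
\end{align}
We have $\pack(\Lambda W)=\Lambda\,\pack(W)$ for every integer matrix $\Lambda$ of compatible size. Since $R=2T+1$, the map $\pack$ is injective on matrices with entries in $[-T,T]$. From now on, the entries of $\Lambda_t$ are regarded as integers in $\{0,\dots,p-1\}$.

The unknown $\bx\in\bbR^d$ is viewed as a $J\times L$ matrix $X$. A \emph{test} is a tuple $(t,\sigma_1,\dots,\sigma_L)$ with $t\in\bbF_p$ and $\sigma_s\in\{0,1\}^d$. There are $n_0=p\,2^{dL}$ tests. We say that $\bx$ \emph{passes} the test if both of the following hold.
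\begin{enumerate}[label=(T\arabic*),leftmargin=3em]
\item $\Lambda_tX=\pack(W)$ for some integer $5\times m$ matrix $W$ with entries in $[-T,T]$ and $(W\bmod p)\in\cW_t$.
\item Each of $\sigma_1^T\bx,\dots,\sigma_L^T\bx$ is $p^2$-small.
\end{enumerate}

\begin{lemma}\label{lem:pack}
If $\Gamma$ is satisfiable, some $\bx$ passes all tests. Otherwise every $\bx\in\bbR^d$ passes at most $2^{-L}n_0$ tests.
\end{lemma}
\begin{proof}
In the satisfiable case, take $Y$ from Lemma~\ref{lem:poly}, with entries in $\{0,\dots,p-1\}$, and let $X=\pack(Y)$. Condition (T1) holds with $W=\Lambda_tY$, whose entries lie in $[0,Jp^2]\subseteq[0,T]$. A sum of at most $d$ entries of $X$ is $dp$-small, and $d\le p$, so (T2) holds.

In the unsatisfiable case, suppose first that some coordinate $x_e$ is not $2p^2$-small. Pair the vectors in $\{0,1\}^d$ that differ only in position $e$. In each pair, the two values of $\sigma^T\bx$ differ by $x_e$, so they cannot both be $p^2$-small. Thus at most half of all $\sigma$ give a $p^2$-small value, and (T2) holds for at most a $2^{-L}$ fraction of the tests.

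Suppose instead that every coordinate is $2p^2$-small. Then $X=\pack(Y)$ for an integer matrix $Y$ with entries in $[-2p^2,2p^2]$. The entries of $\Lambda_tY$ have absolute value at most $J\cdot p\cdot2p^2\le T$. If (T1) holds, then $\pack(\Lambda_tY)=\pack(W)$, and injectivity gives $\Lambda_tY=W$. Hence $\Lambda_t(Y\bmod p)\in\cW_t$. By Lemma~\ref{lem:poly}, this happens for at most a $2^{-L}$ fraction of the values of $t$.\qqed
\end{proof}

\subsubsection{Generating the measurements}

A test depends on $\bx$ through $6L$ integer linear forms $F_1,\dots,F_{6L}$: the $5L$ entries of $\Lambda_tX$, and the $L$ forms $\sigma_s^T\bx$. Call $(v_1,\dots,v_{6L})$ an \emph{accepted outcome} of the test if these values of the forms satisfy (T1) and (T2). A test has at most $R^{5m}R^{wL}=R^{6m}$ accepted outcomes, and they are all integral.

Let $M=6L\,2^LR^{6m}$ and $\psi=n_0M$. For every test, every accepted outcome of it, and every $\lambda\in\{1,\dots,M\}$, form the equation
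\begin{align}\label{eq:measurement}
\sum_{i=1}^{6L}\lambda^{i-1}F_i(\bx)=\sum_{i=1}^{6L}\lambda^{i-1}v_i .
\end{align}
Write it as $\ba^T\bx=b$, and put $(\ba,b)$ in $\cD$.

\begin{lemma}\label{lem:merge}
If $\Gamma$ is satisfiable, some $\bx$ satisfies at least $\psi$ of the equations~\eqref{eq:measurement}. Otherwise every $\bx$ satisfies at most $\psi/\ell^c$ of them.
\end{lemma}
\begin{proof}
Fix a test and an accepted outcome. If $F_i(\bx)=v_i$ for all $i$, then $\bx$ satisfies all $M$ of the associated equations. If not, $\sum_i\lambda^{i-1}(F_i(\bx)-v_i)$ is a nonzero polynomial in $\lambda$, and $\bx$ satisfies fewer than $6L$ of them. The first case occurs for exactly one accepted outcome of each passed test, and for no accepted outcome of a failed test.

By Lemma~\ref{lem:pack}, a satisfiable $\Gamma$ therefore gives $n_0M=\psi$ satisfied equations. An unsatisfiable $\Gamma$ gives at most
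\begin{align}
2^{-L}n_0M+6L\,n_0R^{6m}=2^{1-L}\psi\le\psi/\ell^c .
\end{align}
\qqed
\end{proof}

By~\eqref{eq:params}, $n_0$ and $M$ are $2^{\cO(\ell)}$. Hence $N\le n_0R^{6m}M=2^{\cO(\ell)}$, and $\cD$ can be listed in time $2^{\cO(\ell)}$. Since $Z(0)\ne0$, the set $\cW_0$ is nonempty, so some test has an accepted outcome. This gives $N\ge M\ge2^\ell$.

\subsubsection{Fixing the inlier threshold}

All entries of $\cD$ are integers of absolute value at most $\Omega=6L\,M^{6L}R^w$. Set
\begin{align}
\epsilon=\frac{1}{2\,(d+1)!\,\Omega^d}.
\end{align}
Since $\log\Omega=\cO(\ell\log\ell)$ and $d\le\ell^{1/2}$, all these numbers have $\cO(\ell^2)$ bits.

\begin{lemma}\label{lem:threshold}
For every $\bx$, the equations belonging to the inliers of $\bx$ have a common exact solution.
\end{lemma}
\begin{proof}
Suppose not. Among the inliers, choose a maximal set whose vectors $\ba_i$ are linearly independent. It has $r\le d$ members, and their equations have a common solution. That solution violates the equation of some other inlier $j$, and $\ba_j$ lies in the span of the chosen vectors. Cramer's rule gives integers $\xi_i$, indexed by these $r+1$ inliers, such that $\sum_i\xi_i\ba_i=\mathbf{0}$ and $\sum_i\xi_ib_i\ne0$. Up to sign they are $r\times r$ minors of the data, so $|\xi_i|\le d!\,\Omega^d$. Then
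\begin{align}
1\le\Big|\sum_i\xi_ib_i\Big|=\Big|\sum_i\xi_i(\ba_i^T\bx-b_i)\Big|\le(d+1)!\,\Omega^d\epsilon=\tfrac12,
\end{align}
a contradiction.\qqed
\end{proof}

\subsubsection{Finishing the reduction}

Lemmas~\ref{lem:merge} and~\ref{lem:threshold}, with the size bounds above, prove the following statement.

\begin{proposition}\label{prop:gap}
For every integer $c\ge1$ and rational $0<\delta\le1/4$ there are constants $\ell_0$ and $C$ with the following property. Let $\Gamma$ be a 2-CSP instance with $|\Sigma|\le2^\ell$ and $K\le\ell^{1/4}$, where $\ell\ge\ell_0$. In time $2^{C\ell}$ one can compute a MAXCON instance $(\cD,\epsilon)$ and an integer $\psi\ge1$ such that $d\le K\ell^\delta$, $2^\ell\le N\le2^{C\ell}$, and:
\begin{itemize}
\item if $\Gamma$ is satisfiable, some $\bx$ fits at least $\psi$ measurements with zero residual;
\item if $\Gamma$ is unsatisfiable, $\Psi_\epsilon(\bx\mid\cD)\le\psi/\ell^c$ for all $\bx\in\bbR^d$.
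\end{itemize}
\end{proposition}

The essential point is that $C$ does not depend on $K$.

\begin{theorem}\label{thm:approx}
Assume FPT$\ne$W[1]. For all $c,\delta>0$, no polynomial time algorithm for MAXCON has ratio $(\log N)^c$ on instances with $d\le(\log N)^\delta$. Consequently, for every $c\ge1$, no algorithm with running time $2^{d^c}\poly(N)$ has ratio $(d\log N)^c$.
\end{theorem}
\begin{proof}
We may assume that $c$ is an integer and that $\delta\le1/2$ is rational. Suppose there is a polynomial time algorithm as in the first claim. Let $\ell_0$ and $C$ be the constants of Proposition~\ref{prop:gap} for the parameters $c+1$ and $\delta/2$.

Express an instance of k-CLIQUE as a 2-CSP instance whose alphabet is the vertex set, with one adjacency constraint for each of the $K=\binom k2$ pairs of variables. Put $\ell=\lceil\log n\rceil$. If $\ell\le\max(\ell_0,K^{2/\delta},C^c)$, then $n\le2^{\poly(k)}$, and exhaustive search takes time $2^{\poly(k)}$.

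Otherwise $K\le\ell^{\delta/2}\le\ell^{1/4}$, and Proposition~\ref{prop:gap} applies. In time $n^{\cO(1)}$, with an exponent independent of $k$, it produces an instance with
\begin{align}
d\le\ell^\delta\le(\log N)^\delta,\qquad(\log N)^c\le(C\ell)^c<\ell^{c+1}.
\end{align}
Run the algorithm and evaluate the consensus of its output. This exceeds $\psi/\ell^{c+1}$ if and only if the graph has a $k$-clique. Thus k-CLIQUE is solved in time $2^{\poly(k)}+n^{\cO(1)}$, and FPT$=$W[1].

For the second claim, restrict to $d\le(\log N)^{1/c}$. There $2^{d^c}\le N$ and $(d\log N)^c\le(\log N)^{2c}$, so the first claim applies.\qqed
\end{proof}

The proof needs only the weaker assumption that k-CLIQUE has no algorithm with running time $2^{\poly(k)}\poly(n)$. Also, positive instances are fitted with zero residual. The theorem therefore survives if the algorithm may count its inliers with a threshold up to $2^N$ times the one that defines the optimum: give it the threshold $2^{-N}\epsilon$.

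\subsection{Nearly optimal exponent in the dimension}\label{sec:sh}

SH states that, for every $\eta>0$, 3SAT with $s$ variables and clauses in total cannot be solved in time $2^{\cO(s^{1-\eta})}$; see~\cite[Lemma 2.1]{mit26} for this formulation. It is consistent with the announced refutations of ETH. By the standard linear-size reduction from 3SAT, it implies the same bound for 3-colouring of graphs with $s$ vertices and edges in total.

We use the following consequence of Theorems 3.1 and 4.1 of Karthik et al.~\cite{kmps23}, which build on work of Marx~\cite{marx10}.

\begin{lemma}[\cite{kmps23}]\label{lem:embed}
Given a graph with $s$ vertices and edges in total, and an even integer $\kappa$ with $6\le\kappa\le s$, one can construct a 2-CSP instance with at most $3\kappa/2$ constraints and alphabet size $2^{\cO((s/\kappa)\log\kappa)}$ that is satisfiable if and only if the graph is 3-colourable. The construction takes time $\poly(s)\,2^{\cO((s/\kappa)\log\kappa)}$.
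\end{lemma}

\begin{theorem}\label{thm:sh}
Assume SH. For all $c\ge1$ and $0<\eta<1$, no algorithm for MAXCON with running time $2^{d^c}N^{\cO(d^{1-\eta})}$ has ratio $(d\log N)^c$.
\end{theorem}
\begin{proof}
We may take $c$ integral and $\eta$ rational. Let $\zeta=1/(6c)$ and $\delta=\zeta\eta/2$. Apply Lemma~\ref{lem:embed} with $\kappa=2\lceil s^\zeta\rceil$, and put $\ell=\lceil s^{1-\zeta}\log^2s\rceil$. For large $s$ we have $|\Sigma|\le2^\ell$, $\ell\le s$, and $K=\cO(s^\zeta)\le\ell^{1/4}$.

Proposition~\ref{prop:gap}, with parameters $2c+1$ and $\delta$, gives an instance with $\log N=\cO(\ell)$ and $d\le K\ell^\delta=\cO(s^{\zeta+\delta})$. Since $d\le\ell$, we have $(d\log N)^c<\ell^{2c+1}$ for large $s$. The assumed algorithm therefore decides 3-colourability. The logarithm of the total running time is
\begin{align}
\cO\big(d^c+\ell\,d^{1-\eta}\big)=\cO\big(s^{1/3}+s^{1-\zeta+(\zeta+\delta)(1-\eta)}\log^2s\big)=\cO\big(s^{1-\zeta\eta/3}\big),
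\end{align}
contrary to SH.\qqed
\end{proof}

\section{Conclusions and future work}

Under FPT$\ne$W[1], the known outlier-sensitive algorithms for consensus maximisation have the right exponents up to constant factors, and low dimension does not make even coarse approximation possible in time $2^{\poly(d)}\poly(N)$. Guarantees for efficient methods will need further assumptions on the data, such as a large inlier ratio or a statistical model of the outliers.

The main open question is whether Theorem~\ref{thm:approx} extends to time $f(d)\poly(N)$ for every computable $f$. Our dimension depends on $\ell$, because the certificate has $\cO(hK)$ rows and each row is split into $L$ pieces. For a constant ratio $L$ could be constant, but $h$ must grow as a power of $\ell$ to keep $N$ polynomial in $2^\ell$.

\begin{thebibliography}{99}

\bibitem{alw14}
Abboud, A., Lewi, K., Williams, R.: Losing weight by gaining edges. In: ESA (2014)

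\bibitem{arw17}
Abboud, A., Rubinstein, A., Williams, R.: Distributed PCP theorems for hardness of approximation in P. In: FOCS (2017)

\bibitem{ak95}
Amaldi, E., Kann, V.: The complexity and approximability of finding maximum feasible subsystems of linear relations. Theor. Comput. Sci. 147 (1995)

\bibitem{abss97}
Arora, S., Babai, L., Stern, J., Sweedyk, Z.: The hardness of approximate optima in lattices, codes, and systems of linear equations. J. Comput. Syst. Sci. 54 (1997)

\bibitem{almss98}
Arora, S., Lund, C., Motwani, R., Sudan, M., Szegedy, M.: Proof verification and the hardness of approximation problems. J. ACM 45 (1998)

\bibitem{bfls91}
Babai, L., Fortnow, L., Levin, L., Szegedy, M.: Checking computations in polylogarithmic time. In: STOC (1991)

\bibitem{bs08}
Ben-Sasson, E., Sudan, M.: Short PCPs with polylog query complexity. SIAM J. Comput. 38 (2008)

\bibitem{chkx06}
Chen, J., Huang, X., Kanj, I., Xia, G.: Strong computational lower bounds via parameterized complexity. J. Comput. Syst. Sci. 72 (2006)

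\bibitem{ccn18}
Chin, T.-J., Cai, Z., Neumann, F.: Robust fitting in computer vision: easy or hard? In: ECCV (2018). arXiv:1802.06464

\bibitem{cs89}
Clarkson, K., Shor, P.: Applications of random sampling in computational geometry, II. Discrete Comput. Geom. 4 (1989)

\bibitem{df99}
Downey, R., Fellows, M.: Parameterized Complexity. Springer (1999)

\bibitem{fr06}
Feige, U., Reichman, D.: On the hardness of approximating Max-Satisfy. Inf. Process. Lett. 97 (2006)

\bibitem{fb81}
Fischler, M., Bolles, R.: Random sample consensus. Commun. ACM 24 (1981)

\bibitem{gkrw09}
Giannopoulos, P., Knauer, C., Rote, G., Werner, D.: The parameterized complexity of some geometric problems in unbounded dimension. arXiv:0906.3469 (2009)

\bibitem{glrsw24}
Guruswami, V., Lin, B., Ren, X., Sun, Y., Wu, K.: Parameterized inapproximability hypothesis under exponential time hypothesis. In: STOC (2024)

\bibitem{gr09}
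Guruswami, V., Raghavendra, P.: Hardness of solving sparse overdetermined linear systems: a 3-query PCP over integers. ACM Trans. Comput. Theory 1 (2009)

\bibitem{klm19}
Karthik C. S., Laekhanukit, B., Manurangsi, P.: On the parameterized complexity of approximating dominating set. J. ACM 66 (2019)

\bibitem{kmps23}
Karthik C. S., Marx, D., Pilipczuk, M., Souza, U.: Conditional lower bounds for sparse parameterized 2-CSP: a streamlined proof. arXiv:2311.05913 (2023)

\bibitem{kundu26}
Kundu, M., Panolan, F., Saurabh, S., Xue, J., Zehavi, M.: After ETH: foundations of subexponential parameterized algorithms. arXiv:2612.03668 (2026)

\bibitem{lin21}
Lin, B.: Constant approximating $k$-Clique is W[1]-hard. In: STOC (2021)

\bibitem{marx10}
Marx, D.: Can you beat treewidth? Theory Comput. 6 (2010)

\bibitem{matousek95}
Matou\v{s}ek, J.: On geometric optimization with few violated constraints. Discrete Comput. Geom. 14 (1995)

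\bibitem{mit26}
MIT Hardness Group, Brunner, J., Demaine, E.D., Frei, F., Gomez, T., Hecher, M., Li, J., Lynch, J.: ETH is dead, long live SH. arXiv:2611.02650 (2026)

\bibitem{molter26}
Molter, H.: Running-time lower bounds under FPT $\ne$ W[1]. arXiv:2611.26080 (2026)

\bibitem{mop26}
Munteanu, A., Omlor, S., Phillips, J.M.: Hardness of high-dimensional linear classification. arXiv:2603.19061 (2026)

\bibitem{sh90}
Stearns, R., Hunt, H.: Power indices and easier hard problems. Math. Syst. Theory 23 (1990)

\end{thebibliography}
\end{document}
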